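\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}^d}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac1M\sum_{m=1}^M}
\newcommand{\sn}{\sigma_{noise}}
\newcommand{\sm}{\sigma_{sim}}
\newcommand{\Probe}{\operatorname{Probe}}
\newcommand{\Est}{\operatorname{Est}}

\title{Uphill Stochastic ExtraGradient: Lowering the Price of Client Sampling under Hessian and Gradient Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
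Federated methods save communication by using the similarity of local data and by contacting few clients at a time. These two savings interfere. For $\delta$-similar Hessians and a $\mu$-strongly convex objective, the guarantee of Bylinkin, Degtyarev and Beznosikov for Accelerated Stochastic ExtraGradient contains $(\delta/\mu)^2\log(1/\eps)$ communications on top of a statistical term. We show that the square is due only to the part $\omega\le\delta$ of the Hessian differences that varies from point to point. Our method replaces $\delta^2/\mu^2$ with $\min\{Q,\sqrt{MQ}\}$, where $Q=\delta/\mu+\omega^2/\mu^2$ and $M$ is the number of nodes, and it takes the same minimum in the heterogeneity term. Local losses may be non-convex, replies may be noisy, and no assumption is added. For every problem with continuous Hessians, the square is confined, with any prescribed probability, to a warm-up whose length does not depend on $\eps$. When there are many clients, we prove a lower bound for all randomized gradient methods that matches our bound at high accuracy up to an absolute constant.
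\end{abstract}

\section{Introduction}
Supervised models are usually trained by minimizing an empirical risk. When the sample is spread over $M$ devices, the task takes the form
\begin{equation}\label{prob}
\min_{x\in\R}\left[r(x)=\avg r_m(x)\right],
\end{equation}
where $r_m$ is the average loss on device $m$. Device $1$ is the server and works with $r_1$ for free. It learns about any other $r_m$ by sending a point to client $m$ and receiving a gradient, which may carry noise added for privacy. We call one such exchange a \emph{communication}.

Local datasets often resemble each other. Hessian similarity expresses this by asking that $\nabla^2r_m-\nabla^2r$ have norm of order $\delta$. Let $r$ be $\mu$-strongly convex and put $\kappa=\delta/\mu$. If every client takes part in every round, \texttt{Accelerated ExtraGradient} \cite{aeg} solves \eqref{prob} in $\cO(\sqrt\kappa\log(1/\eps))$ rounds. Bylinkin, Degtyarev and Beznosikov \cite{aseg} proposed a stochastic version, \texttt{ASEG}, that samples $B$ clients per round and tolerates noise. Under Hessian similarity, their Theorem 2 and Corollary 2 give
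\begin{equation}\label{old}
\cO\left(\left(B\sqrt\kappa+\kappa^2\right)\log\frac1\eps+\frac{\sm^2+\sn^2}{\mu\eps}\right)\quad\text{communications.}
\end{equation}
Here $\sm$ measures the local gradients at the solution and $\sn$ measures the noise. (The counts in \cite{aseg} are divided by $M$; ours are not.) The term $\kappa^2$ cancels the benefit of acceleration unless $B\gtrsim\kappa^{3/2}$. It is avoided in \cite{aseg} only when $\nabla r_m-\nabla r$ is bounded on all of $\R$, which already fails for quadratics with different Hessians.

The square has a simple origin. The variance of a sampled gradient grows like $\delta^2\|x-x_*\|^2$, while the objective may grow only like $\mu\|x-x_*\|^2$. Our approach is to put the variance into the objective, so that the algorithm is pushed away from the points where sampling is expensive.

\section{Related Works}
\subsection{Distributed Methods under Similarity}
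The use of similar Hessians began with \texttt{DANE} \cite{dane}. The lower bound of order $\sqrt\kappa\log(1/\eps)$ on rounds \cite{as} was attained in \cite{aeg}. With client sampling and exact oracles, \texttt{SVRP} needs $\tilde\cO(M+\kappa^2)$ communications \cite{svrp}. Its Catalyst version, and then \texttt{AccSVRS} \cite{svrs}, reached $\tilde\cO(M+M^{3/4}\sqrt\kappa)$. The latter allows non-convex clients and is nearly optimal under a weaker, mean-square form of similarity. The factor $M^{3/4}$ also appears in the recent study of capped participation \cite{wang}. The partial participation bounds of \texttt{S-DANE} \cite{sdane} do not grow with $M$, but they assume convex clients and uniformly bounded gradient variance. To our knowledge, \eqref{old} and, for exact gradients, \texttt{AccSVRS} are the best available guarantees in the setting of \cite{aseg}.

\subsection{Gradient Penalties}
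Penalizing the variance of gradients is not our idea. It appears as the implicit regularizer of \texttt{SGD} in \cite{smith}. Dandi, Barba and Jaggi \cite{dandi} realize this penalty in federated learning by evaluating local gradients at displaced points. Their aim is generalization, and they prove descent for the penalized objective. The displacement is also a form of unnormalized sharpness-aware minimization \cite{sam,usam}. What we add is that this device lowers the complexity of the \emph{unpenalized} problem, and does so by the optimal amount when there are many clients.

\subsection{Stochastic Optimization}
Accelerated methods can absorb a variance that is bounded by a multiple of the optimality gap \cite{ws,ijll}. Smooth convex losses have this property under interpolation; see \cite{nov} for federated minimax rates. The multiple is then the smoothness constant rather than $\delta$, and convexity of each loss is used. Our penalty creates such a bound without convexity.

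We also borrow the reference point of \texttt{Katyusha} in its loopless form \cite{kat,loopless}, control variates built from noisy replies \cite{km}, the outer loop of \texttt{Katyusha X} \cite{katx}, and stagewise tuning \cite{aybat}.

\section{Our Contribution}
Throughout, $\psi(t)=\min\{t,\sqrt{Mt}\}$. The number $\Delta$ bounds the initial gap, $\eps\le\Delta$, and $\Lambda=\log(2\kappa\Delta/\eps)$. Comparisons refer to $\eps\le\Delta/(2\kappa)$, where $\Lambda$ has the order of $\log(\Delta/\eps)$.

$\bullet$ \textbf{New method and sharper bound.} We introduce a parameter $\omega\in[0,\delta]$ that measures how far the Hessian differences are from being constant. The choice $\omega=\delta$ is always valid. Our method, \texttt{Uphill ASEG}, needs
\begin{equation}\label{new}
\cO\left(\left[B\sqrt\kappa+\psi\left(\kappa+\frac{\omega^2}{\mu^2}\right)\right]\Lambda+\psi\left(\frac{\sm^2}{\mu\eps}\right)+\frac{\sn^2}{\mu\eps}\right)
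\end{equation}
communications (Corollary \ref{cor:main}). This is never worse than \eqref{old}. If $\omega\le\sqrt{\mu\delta}$, the factor $\kappa^2$ becomes $\min\{\kappa,\sqrt{M\kappa}\}$. We also treat $\mu=0$, which \cite{aseg} covers only under uniform gradient similarity.

$\bullet$ \textbf{General losses.} Two results need no bound on $\omega$. If the Hessians are continuous, the coefficient $\psi(\kappa)$ applies after a warm-up independent of $\eps$, with any prescribed probability (Theorem \ref{th:local}). The rate of \texttt{AccSVRS} also extends to noisy replies at the optimal additive cost (Theorem \ref{th:vr}).

$\bullet$ \textbf{Lower bound.} For large $M$, the bound \eqref{new} with $B=1$ is optimal in all parameters, including the logarithm (Theorem \ref{th:lower}). In particular, in this regime \eqref{old} can be improved only by a refinement such as $\omega$.

\section{Uphill Version of Accelerated Stochastic ExtraGradient}
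Let $u_m=\nabla r_m-\nabla r_1$. Subtracting its own gradient from a reply, the server obtains a noisy value of $u_m$. Fix $\lambda\ge0$. The routine $\Probe(m,x)$ contacts the same client twice:
\begin{enumerate}
\item it obtains a noisy value $\hat u$ of $u_m(x)$;
\item it obtains and returns a noisy value of $u_m(x+\lambda\hat u)$.
\end{enumerate}
For $m=1$ both values are zero and cost nothing. The displacement goes \emph{up} the function $r_m-r_1$. If that function is quadratic, the result is an unbiased gradient of $r_m-r_1+\frac\lambda2\|u_m\|^2$.

The server keeps a table $h_1,\dots,h_M\in\R$; the clients keep nothing. Each call of $\Est(x)$ draws independent uniform indices $m_1,\dots,m_B\in\{1,\dots,M\}$ and returns
\[
\Est(x)=\avg h_m+\frac1B\sum_{i=1}^B\bigl(\Probe(m_i,x)-h_{m_i}\bigr).
\]

\begin{algorithm}[h]
\caption{\texttt{Uphill ASEG}}\label{alg}
\begin{algorithmic}[1]
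\State \textbf{Input:} $x^0=z^0=w^0\in\R$
\State \textbf{Parameters:} $\tau,q,\theta,\lambda>0$, $B\in\{1,\dots,M\}$, $N\in\mathbb N$
\State For all $m$, set $h_m=\Probe(m,x^0)$ if $q>\tau$, and $h_m=0$ otherwise
\For{$k=0,\dots,N-1$}
\State $x_g^k=\tau z^k+qw^k+(1-\tau-q)x^k$
\State $s_k=\Est(x_g^k)$\label{l:s}
\State $x^{k+1}\approx\arg\min_x\bigl[A^k(x)=\langle s_k,x-x_g^k\rangle+\frac1{2\theta}\|x-x_g^k\|^2+r_1(x)\bigr]$\label{l:sub}
\State $t_k=\nabla r_1(x^{k+1})+\Est(x^{k+1})$\label{l:t}
\State $z^{k+1}=z^k+\tau(x^{k+1}-z^k)-\frac{2\tau}\mu t_k$\label{l:z}
\State With probability $q$: set $w^{k+1}=x^{k+1}$ and, if $q>\tau$, set $h_m=\Probe(m,x^{k+1})$ for all $m$
\State Otherwise: set $w^{k+1}=w^k$
\EndFor
\State \textbf{Output:} $x^N$
\end{algorithmic}
\end{algorithm}

Lines \ref{l:s}--\ref{l:z} follow the scheme of \cite{aeg,aseg}, with probes in place of gradients. The tuning below turns the table on only when the budget is enough to visit all clients.

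\section{Theoretical Analysis}
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\begin{assumption}\label{a1}
All $r_m$ are differentiable, and $r$ is $\mu$-strongly convex:
\[
r(x)\ge r(y)+\langle\nabla r(y),x-y\rangle+\frac\mu2\|x-y\|^2,\quad\forall x,y\in\R.
\]
\end{assumption}

\begin{assumption}\label{a2}
Every $u_m$ is $\delta$-Lipschitz, where $\delta\ge\mu$.
\end{assumption}

\begin{assumption}\label{a3}
A reply of client $m$ at $x$ equals $\nabla r_m(x)+\xi$. The noise is drawn afresh, its law may depend on $(m,x)$, and $\E\xi=0$, $\E\|\xi\|^2\le\sn^2$.
\end{assumption}

The condition $\|\nabla^2r_m-\nabla^2r\|\le\delta'$ of \cite{aseg} gives Assumption \ref{a2} with $\delta=2\delta'$. For twice differentiable losses the converse holds with another factor $2$. Unlike \cite{aseg}, we do not ask $r_1$ to be convex or smooth. As there, $x_*$ is the solution and $\sm^2$ is an upper bound on $2\max_m\|\nabla r_m(x_*)\|^2$. Since $\nabla r(x_*)=0$,
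\[
\avg\|u_m(x_*)\|^2=\avg\|\nabla r_m(x_*)\|^2+\|\nabla r_1(x_*)\|^2\le\sm^2.
\]

\begin{definition}\label{def:omega}
A number $\omega\in[0,\delta]$ is an \emph{oscillation bound} if there are symmetric matrices $H_1,\dots,H_M$ such that every map $x\mapsto u_m(x)-H_mx$ is $\omega$-Lipschitz.
\end{definition}

Taking $H_m=0$ shows that $\omega=\delta$ always qualifies. We can take $\omega=0$ when the losses are arbitrary, possibly indefinite, quadratics plus a common function. The algorithm never uses the matrices $H_m$.

The analysis follows the penalized gap $F$, defined by
\[
S(x)=\sn^2+\avg\|u_m(x)\|^2,\qquad F(x)=r(x)-r(x_*)+\frac\lambda2S(x).
\]
It bounds the true gap, and it bounds the second moment $S$ by $2F/\lambda$. We also write
\begin{gather*}
G_m=(I+\lambda H_m)u_m,\qquad G=\avg G_m,\qquad g=\nabla r_1+G,\\
U(x,y)=\avg\|u_m(x)-u_m(y)\|^2,\qquad b(x)=\lambda\omega\sqrt{S(x)}.
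\end{gather*}
The function $F$ need not be convex, but it has the following property.

\begin{proposition}\label{prop}
Under Assumptions \ref{a1} and \ref{a2}, for all $x,y\in\R$,
\[
F(x)\ge F(y)+\langle g(y),x-y\rangle+\frac\mu2\|x-y\|^2+\frac\lambda2U(x,y)-b(y)\|x-y\|.
\]
\end{proposition}
\begin{proof}
We have
\[
\tfrac12\|u_m(x)\|^2=\tfrac12\|u_m(y)\|^2+\tfrac12\|u_m(x)-u_m(y)\|^2+\langle u_m(y),u_m(x)-u_m(y)\rangle.
\]
By Definition \ref{def:omega}, the last term is at least $\langle H_mu_m(y),x-y\rangle-\omega\|u_m(y)\|\|x-y\|$. Average over $m$, apply the Cauchy--Schwarz inequality, multiply by $\lambda$, and add Assumption \ref{a1}.
\end{proof}

The defect $b(y)\|x-y\|$ is linear in the distance, and $b^2\le2\lambda\omega^2F$. These two facts keep it from accumulating under acceleration. For a point $\bar x$, define
\[
\Phi_k=\Bigl(1-q-\frac{2\tau}3\Bigr)F(x^k)+\Bigl(1+\frac\tau{3q}\Bigr)F(w^k)+\frac\mu4\|z^k-\bar x\|^2+\frac{\mu q}{48\tau}\|x^k-w^k\|^2+\lambda\mathcal E_k.
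\]
Here $\mathcal E_k=\frac1M\sum_m\|h_m-G_m(w^k)\|^2$ is the error of the table at the start of iteration $k$ if $q>\tau$, and $\mathcal E_k=0$ otherwise. Let $\E_k$ be the expectation given the history up to that moment.

\begin{lemma}\label{lem:main}
There is an absolute constant $\nu\in(0,1/2]$ with the following property. Let Assumptions \ref{a1}--\ref{a3} hold, let $\omega$ be an oscillation bound, and run Algorithm \ref{alg} with
\begin{equation}\label{tuning}
\tau=\sqrt{\frac{\mu\theta}8},\qquad q=\max\Bigl\{\tau,\frac B{2M}\Bigr\},\qquad\lambda=\frac\theta{\nu qB}.
\end{equation}
Suppose that
\begin{equation}\label{cond}
\theta\delta\le\nu,\qquad\lambda\delta\le\tfrac12,\qquad\lambda\omega^2\le\nu^2\mu,
\end{equation}
and that Line \ref{l:sub} returns a point with
\begin{equation}\label{crit}
\|\nabla A^k(x^{k+1})\|\le\frac\nu\theta\|x^{k+1}-x_g^k\|.
\end{equation}
Then, for every $\bar x\in\R$,
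\[
\E_k\Bigl[\Phi_{k+1}+\frac12D_k\Bigr]\le\Phi_k+\tau F(\bar x)+\frac{C\theta\sn^2}B,
\]
where $D_k$ is a random variable with $D_k\ge\frac\tau4\Phi_k$ and $D_k\ge\frac\tau3F(x^{k+1})+\frac1{4\theta}\|x^{k+1}-x_g^k\|^2$.
\end{lemma}
The proof is in Appendix \ref{ap:lemma}. Solving \eqref{cond} for $\theta$ gives our main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\omega$ be an oscillation bound. Run Algorithm \ref{alg} with \eqref{tuning}, \eqref{crit} and
\[
\theta\le c\min\left\{\frac1\delta,\ \frac{B^2}{\mu\,\psi(\kappa+\omega^2/\mu^2)^2}\right\}.
\]
Then, for $\bar x=x_*$, we have $r(x^k)-r(x_*)\le3\Phi_k$ and
\[
\E[\Phi_{k+1}]\le\left(1-\frac{\sqrt{\mu\theta}}{23}\right)\E[\Phi_k]+\frac{C\theta}B\left(\frac\tau q\,\sm^2+\sn^2\right).
\]
\end{theorem}

Theorem 2 of \cite{aseg} has a recursion of the same form, without the factor $\tau/q\le1$ and under the restriction $\theta\lesssim\min\{1/\delta,\mu^3B^2/\delta^4\}$. Even for unlimited $M$, Theorem \ref{th:main} replaces $\delta^4$ by $\mu^2\delta^2+\omega^4$.

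\begin{corollary}\label{cor:main}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\omega$ be an oscillation bound, and let $\E[r(x^0)-r(x_*)]\le\Delta$. For every $1\le B\le M$, restarts of Algorithm \ref{alg} produce $\hat x$ with $\E[r(\hat x)-r(x_*)]\le\eps$. The expected number of communications is bounded by \eqref{new}. The expected number of rounds, each with at most $B$ communications, is bounded by \eqref{new} divided by $B$.
\end{corollary}

Both statements are proved in Appendix \ref{ap:cor}. To compare with earlier work, take $B=1$ and $\sn=0$. Then \eqref{new} has smaller order than both \eqref{old} and the bound of \texttt{AccSVRS} whenever
\[
\kappa+\frac{\omega^2}{\mu^2}+\frac{\sm^2}{\mu\eps}\ll\min\{\kappa^2,\sqrt M\kappa\}.
\]
For instance, let $\omega^2\le\mu\delta$ and $\sm^2\le\delta\eps$. If $M\ge\kappa^2$, the earlier bounds are at least of order $\kappa^2\Lambda$, and ours is $\kappa\Lambda$. If $M\le\kappa$, we gain a factor $M^{1/4}$. In the same example, $\cO(\sqrt\kappa\Lambda)$ rounds are reached with $B$ of order $\min\{\sqrt\kappa,\sqrt M\}$ instead of $\kappa^{3/2}$.

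\begin{remark}\label{rem}
One may set $q=\tau$ regardless of $M$. The same proofs then give these results with $\psi(t)=t$, no table, and a deterministic number of communications.
\end{remark}

The free point $\bar x$ in Lemma \ref{lem:main} lets us drop strong convexity.

\begin{corollary}\label{cor:convex}
Let Assumptions \ref{a1}--\ref{a3} hold with $\mu=0$. Let $x_*$ be a minimizer, $\|x^0-x_*\|\le R$, $r(x^0)-r(x_*)\le\Delta$ and $\eps\le\delta R^2$. An expected gap of at most $\eps$ is reached with
\[
\cO\left(\left[B\sqrt{\frac{\delta R^2}\eps}+\psi\left(\frac{\delta R^2}\eps+\frac{\omega^2R^4+\sm^2R^2}{\eps^2}\right)+\frac{\sn^2R^2}{\eps^2}\right]\log\frac{2(\Delta+\delta R^2)}\eps\right)
\]
expected communications.
\end{corollary}

We return to $\mu>0$. For losses such as the logistic one, the global value of $\omega$ may be comparable to $\delta$. Near the solution, however, continuous Hessians are almost constant.

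\begin{theorem}\label{th:local}
Let Assumptions \ref{a1}--\ref{a3} hold with twice continuously differentiable losses. Choose $R_*>0$ so that, for all $m$,
\[
\|\nabla u_m(x)-\nabla u_m(x_*)\|\le c\sqrt{\mu\delta}\quad\text{whenever }\|x-x_*\|\le R_*.
\]
Let $\beta\in(0,1)$, $\Delta_1=\min\{\Delta,c\beta\mu R_*^2/\kappa\}$ and $\eps\le\Delta_1$. Restarts of Algorithm \ref{alg}, with exact solutions in Line \ref{l:sub}, use
\[
\cO\left(\psi(\kappa^2)\log\frac{2\kappa\Delta}{\Delta_1}+\bigl[B\sqrt\kappa+\psi(\kappa)\bigr]\Lambda+\psi\left(\frac{\sm^2}{\mu\eps}\right)+\frac{\sn^2}{\mu\eps}\right)
\]
expected communications. Their output satisfies $\E[(r(\hat x)-r(x_*))\mathbf 1_{\mathcal A}]\le\eps$ for an event $\mathcal A$ of probability at least $1-\beta$.
\end{theorem}

The proof is in Appendix \ref{ap:local}. Such an $R_*$ exists by continuity. If the Hessian differences are $L_2$-Lipschitz, one can take $R_*=c\sqrt{\mu\delta}/L_2$. The first term depends on none of $\eps$, $\sm$, $\sn$.

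When $\omega$ or $\sm$ is large and $M$ is moderate, plain variance reduction is preferable. The next statement complements Corollary \ref{cor:main} by adapting the argument of \cite{katx,svrs} to noisy replies (Appendix \ref{ap:vr}). The better of the two bounds is never worse than either \eqref{old} or that of \texttt{AccSVRS}.

\begin{theorem}\label{th:vr}
Under Assumptions \ref{a1}--\ref{a3}, an expected gap of at most $\eps$ can be reached with
\[
\cO\left(\bigl(M+M^{3/4}\sqrt\kappa\bigr)\log\frac{2\Delta}\eps+\frac{\sn^2}{\mu\eps}\right)\quad\text{expected communications.}
\]
\end{theorem}

Finally, we turn to optimality. A \emph{method with budget $K$} knows $r_1$ and all parameters, makes at most $K$ gradient queries $(m,x)$, and returns a point. Its choices may be adaptive and random, with no span restriction.

\begin{theorem}\label{th:lower}
Let $M\ge C$, $\kappa\ge C$, $\eps\le\Delta/C$, $0\le\omega\le\delta$ and $\sm,\sn\ge0$. Suppose that a method with budget $K$ has expected gap at most $\eps$ on every problem with these parameters, in every dimension. Then
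\[
K\ge c\left(\min\left\{M,\ \Bigl(\kappa+\frac{\omega^2}{\mu^2}\Bigr)\log\frac\Delta\eps+\frac{\sm^2}{\mu\eps}\right\}+\frac{\sn^2}{\mu\eps}\right).
\]
If $\omega\ge C\mu$, then also $K\ge c\min\{M,\omega^2/\mu^2\}\log(\Delta/\eps)$. The hard problems have infinitely differentiable losses and $r_1=0$.
\end{theorem}

The proof is in Appendix \ref{ap:lower}. Suppose that $\eps\le\Delta/(2\kappa)$ and that $M$ is at least the second entry of the minimum. By Remark \ref{rem} with $B=1$, the optimal budget is then
\[
\Theta\left(\Bigl(\frac\delta\mu+\frac{\omega^2}{\mu^2}\Bigr)\log\frac\Delta\eps+\frac{\sm^2+\sn^2}{\mu\eps}\right).
\]

\section{Analysis of the Subproblem}
Line \ref{l:sub} needs no communication, and the server can test \eqref{crit} directly. Since $r$ is convex and $\nabla(r-r_1)$ is $\delta$-Lipschitz, $A^k$ is strongly convex with constant $1/\theta-\delta\ge1/(2\theta)$. Hence it has a unique minimizer $y_*$, which satisfies \eqref{crit}.

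Suppose that $r_1$ is $L_1$-smooth. Then $A^k$ is $(L_1+1/\theta)$-smooth, so \eqref{crit} holds at every $y$ with
\[
\|y-y_*\|\le\frac\nu{2(1+\theta L_1)}\|x_g^k-y_*\|.
\]
On a function with condition number $\varkappa$, the fast gradient method \cite{nes} multiplies the distance to the minimizer by at most $\gamma\in(0,1)$ in $\cO(\sqrt\varkappa\log(2\varkappa/\gamma))$ steps. As $\theta\le1/\delta$, each subproblem costs $\cO(\sqrt{1+L_1/\delta}\,\log(2+L_1/\delta))$ gradients of $r_1$.

\section{Conclusion}
One extra query to each sampled client replaces the term $\delta^2/\mu^2$ of \texttt{ASEG} by $\delta/\mu+\omega^2/\mu^2$. This is optimal when there are many clients, and a table at the server gives a further gain when there are few. Two questions remain: we have not proved that the square-root branch of $\psi$ is optimal, and Theorem \ref{th:local} allows an exceptional event of probability $\beta$. Our study is theoretical, and the absolute constants have not been optimized.

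\begin{thebibliography}{99}\small
\bibitem{kat} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
\bibitem{katx} Z.~Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.
\bibitem{usam} M.~Andriushchenko, N.~Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.
\bibitem{as} Y.~Arjevani, O.~Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{aybat} N.~S.~Aybat, A.~Fallah, M.~G\"urb\"uzbalaban, A.~Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. arXiv:1901.08022.
\bibitem{aseg} D.~Bylinkin, K.~Degtyarev, A.~Beznosikov. Accelerated Stochastic ExtraGradient: Mixing Hessian and gradient similarity to reduce communication in distributed and federated learning. arXiv:2409.14280.
\bibitem{dandi} Y.~Dandi, L.~Barba, M.~Jaggi. Implicit gradient alignment in distributed and federated learning. arXiv:2106.13897.
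\bibitem{sam} P.~Foret, A.~Kleiner, H.~Mobahi, B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
\bibitem{ijll} S.~Ilandarideva, A.~Juditsky, G.~Lan, T.~Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.
\bibitem{sdane} X.~Jiang, A.~Rodomanov, S.~U.~Stich. Stabilized proximal-point methods for federated optimization. NeurIPS, 2024.
\bibitem{svrp} A.~Khaled, C.~Jin. Faster federated optimization under second-order similarity. arXiv:2209.02257.
\bibitem{aeg} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, G.~Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.
\bibitem{loopless} D.~Kovalev, S.~Horv\'ath, P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.
\bibitem{km} A.~Kulunchakov, J.~Mairal. Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise. JMLR, 2020.
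\bibitem{svrs} D.~Lin, Y.~Han, H.~Ye, Z.~Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. arXiv:2304.07504.
\bibitem{nes} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nov} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, A.~Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.
\bibitem{dane} O.~Shamir, N.~Srebro, T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
\bibitem{smith} S.~L.~Smith, B.~Dherin, D.~Barrett, S.~De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.
\bibitem{wang} R.~Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835.
\bibitem{ws} B.~Woodworth, N.~Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. NeurIPS, 2021.
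\end{thebibliography}

\appendix
\section{Lemma \ref{lem:main}}\label{ap:lemma}
We begin with the properties of the estimator.

\begin{lemma}\label{lem:est}
Let $0\le\lambda\le1/(2\delta)$. Then $\|G_m(x)\|\le2\|u_m(x)\|$ and $\|G_m(x)-G_m(y)\|\le2\|u_m(x)-u_m(y)\|$. For a fixed point $x$ and a fixed table,
\begin{align}
\avg\E\|\Probe(m,x)-G_m(x)\|^2&\le4\sn^2+2b(x)^2,\label{e:table}\\
\|\E\Est(x)-G(x)\|&\le b(x),\label{e:bias}\\
\E\|\Est(x)-G(x)\|^2&\le3b(x)^2+\frac{4\sn^2}B+\frac2{BM}\sum_{m=1}^M\|G_m(x)-h_m\|^2.\label{e:var}
\end{align}
\end{lemma}
\begin{proof}
Since $\|H_m\|\le\delta+\omega\le2\delta$, we have $\|\lambda H_m\|\le1$. This gives the first two claims. Let $\xi,\xi'$ be the two noises in a probe. By Definition \ref{def:omega},
\[
\Probe(m,x)=G_m(x)+(\lambda H_m\xi+\xi')+\eta,\qquad\|\eta\|\le\lambda\omega\|u_m(x)+\xi\|.
\]
The noise $\xi'$ is centered given $\xi$. Thus, given $m$, the middle term is centered and has second moment at most $2\sn^2$. For uniform $m$ we have $\E\|\eta\|^2\le b(x)^2$. This proves \eqref{e:table} and \eqref{e:bias}. The $B$ summands of $\Est$ are independent and identically distributed, so its variance is at most
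\[
\frac1B\E\|\Probe(m,x)-h_m\|^2\le\frac2B\left(\avg\|G_m(x)-h_m\|^2+2\sn^2+b(x)^2\right).
\]
Adding the squared bias gives \eqref{e:var}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Until $\nu$ is fixed at the end, the constants $C$ do not depend on $\nu$. From $8\tau^2\kappa=\theta\delta\le1/2$ we get $\tau\le1/4$ and $\tau\le q\le1/2$. We drop the index $k$, mark updated quantities by $+$, and write
\[
y=x^{k+1},\qquad g=g(y),\qquad\rho=\|y-x_g\|,\qquad Z=\|y-\bar x\|^2+\|z-\bar x\|^2.
\]
Let $\E'$ be the expectation given everything up to and including the choice of $y$.

\emph{Step 1: the extragradient step.} Apply Proposition \ref{prop} to the pairs $(\bar x,y)$, $(w,y)$, $(x,y)$ with weights $\tau$, $q$, $1-\tau-q$. Dropping non-positive terms,
\begin{align}
F(y)\le{}&\tau F(\bar x)+qF(w)+(1-\tau-q)F(x)+\langle g,y-x_g\rangle+\tau\langle g,z-\bar x\rangle\notag\\
&-\frac{\tau\mu}2\|y-\bar x\|^2-\frac{q\lambda}2U(w,y)+b(y)\ell,\label{e:conv}
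\end{align}
where $\ell=\tau\|y-\bar x\|+q\|y-w\|+(1-\tau-q)\|y-x\|$. Next, expand $\|z^+-\bar x\|^2$ using
\begin{align*}
2\langle y-z,z-\bar x\rangle&=\|y-\bar x\|^2-\|z-\bar x\|^2-\|y-z\|^2,\\
\|z^+-z\|^2&\le2\tau^2\|y-z\|^2+\frac{8\tau^2}{\mu^2}\|t\|^2.
\end{align*}
For any $\tau\le1/2$ this gives
\begin{equation}\label{e:z}
\frac\mu4\|z^+-\bar x\|^2\le(1-\tau)\frac\mu4\|z-\bar x\|^2+\frac{\tau\mu}4\|y-\bar x\|^2-\tau\langle t,z-\bar x\rangle+\frac{2\tau^2}\mu\|t\|^2.
\end{equation}
The last term is $\frac\theta4\|t\|^2\le\frac\theta2\|g\|^2+\frac\theta2\|t-g\|^2$. Moreover, $g+(y-x_g)/\theta=\nabla A(y)+G(y)-s$. Since $G$ is $2\delta$-Lipschitz, \eqref{cond} and \eqref{crit} bound the norm of this vector by $3\nu\rho/\theta+\|s-G(x_g)\|$. Hence
\[
\langle g,y-x_g\rangle+\frac\theta2\|g\|^2=\frac\theta2\Bigl\|g+\frac{y-x_g}\theta\Bigr\|^2-\frac{\rho^2}{2\theta}\le\frac{9\nu^2\rho^2}\theta+\theta\|s-G(x_g)\|^2-\frac{\rho^2}{2\theta}.
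\]
Add \eqref{e:conv} and \eqref{e:z}, take $\E'$, and use $\|\E't-g\|\le b(y)$ from \eqref{e:bias}:
\begin{align}
&F(y)-qF(w)-(1-\tau-q)F(x)+\frac\mu4\E'\|z^+-\bar x\|^2-\frac\mu4\|z-\bar x\|^2\notag\\
&\qquad\le\tau F(\bar x)-\frac{\tau\mu}4Z-\frac{q\lambda}2U(w,y)-\frac{\rho^2}{2\theta}+X+Y.\label{e:step1}
\end{align}
Here $Y=\theta\|s-G(x_g)\|^2-\theta\,\E_k\|s-G(x_g)\|^2$ satisfies $\E_kY=0$, and
\[
X=\frac{9\nu^2\rho^2}\theta+b(y)\bigl(\ell+\tau\|z-\bar x\|\bigr)+\theta\,\E_k\|s-G(x_g)\|^2+\frac\theta2\E'\|t-g\|^2.
\]

\emph{Step 2: the rest of the potential.} We have $\E'F(w^+)=(1-q)F(w)+qF(y)$. So the expected change of the first two terms of $\Phi$ equals
\begin{equation}\label{e:F}
F(y)-qF(w)-(1-\tau-q)F(x)-\frac\tau3\bigl(F(x)+F(w)+F(y)\bigr).
\end{equation}
The definition of $x_g$ gives
\begin{align}
(1-\tau)(y-x)&=(y-x_g)-\tau(y-z)-q(x-w),\label{e:id1}\\
(1-\tau)(y-w)&=(y-x_g)-\tau(y-z)+(1-\tau-q)(x-w).\label{e:id2}
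\end{align}
By \eqref{e:id2}, $\|y-w\|\le(1-q)\|x-w\|+\frac43(\rho+\tau\|y-z\|)$. Convexity of the square then yields
\[
\|y-w\|^2\le(1-q)\|x-w\|^2+\frac6q(\rho^2+\tau^2Z).
\]
Since $\|x^+-w^+\|\le\|y-w\|$ and $\mu/(8\tau)=\tau/\theta\le1/(4\theta)$,
\begin{equation}\label{e:drift}
\frac{\mu q}{48\tau}\bigl(\|x^+-w^+\|^2-\|x-w\|^2\bigr)\le-\frac{\mu q^2}{48\tau}\|x-w\|^2+\frac{\rho^2}{4\theta}+\frac{\tau\mu}8Z.
\end{equation}
Finally, \eqref{e:table} gives $\E'\mathcal E^+\le(1-q)\mathcal E+q(4\sn^2+2b(y)^2)$. Together with \eqref{e:step1}, \eqref{e:F} and \eqref{e:drift}, this shows that
\begin{equation}\label{e:sum}
\E'\Phi^++D\le\Phi+\tau F(\bar x)+4q\lambda\sn^2+2q\lambda b(y)^2+X+Y,
\end{equation}
where
\[
D=\frac\tau3\bigl(F(x)+F(w)+F(y)\bigr)+\frac{\tau\mu}8Z+\frac{\rho^2}{4\theta}+\frac{q\lambda}2U(w,y)+\frac{\mu q^2}{48\tau}\|x-w\|^2+q\lambda\mathcal E.
\]
As $q\ge\tau$, both lower bounds on $D$ stated in the lemma hold term by term.

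\emph{Step 3: the errors.} We show that $2q\lambda b(y)^2+X\le C\nu D+C\theta\sn^2/B$.

$\bullet$ The first term of $X$ is at most $36\nu^2D$. By \eqref{cond}, $b(y)^2\le2\nu^2\mu F(y)$, so $\theta b(y)^2\le16\nu^2\tau^2F(y)\le C\nu^2D$. Since $q\lambda\le\theta/\nu$, also $q\lambda b(y)^2\le C\nu D$.

$\bullet$ Let $\ell'=\ell+\tau\|z-\bar x\|$. From $\|y-w\|\le\|y-x\|+\|x-w\|$ and \eqref{e:id1},
\[
\ell'\le\rho+2\tau\|y-\bar x\|+2\tau\|z-\bar x\|+2q\|x-w\|.
\]
As $\mu/\tau\le2/\theta$, this gives $\frac\mu\tau(\ell')^2\le CD$. By Young's inequality,
\[
b(y)\ell'\le\frac{\tau b(y)^2}{2\nu\mu}+\frac{\nu\mu}{2\tau}(\ell')^2\le\nu\tau F(y)+C\nu D\le C\nu D.
\]

$\bullet$ Let $W=\frac1M\sum_m\|G_m(y)-h_m\|^2$. The function $\sqrt S$ is $\delta$-Lipschitz and $\lambda\omega\le1$, so $b(x_g)\le b(y)+\delta\rho$. Also $\|G_m(x_g)-G_m(y)\|\le2\delta\rho$. These inequalities hold for every outcome of $y$. Applying \eqref{e:var} at $x_g$ and at $y$, we bound the last two terms of $X$ by
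\[
C\left(\theta b(y)^2+\theta\delta^2\rho^2+\frac{\theta\sn^2}B+\frac{\theta W}B\right).
\]
The first two summands are at most $C\nu^2D$, and $\theta W/B=\nu q\lambda W$. If $q=\tau$, the table is zero, so $W\le4S(y)$ and $\nu q\lambda W\le8\nu\tau F(y)$. If $q>\tau$, then $W\le8U(w,y)+2\mathcal E$. In both cases $\nu q\lambda W\le C\nu D$.

Now fix $\nu$ so small that the total coefficient $C\nu$ is at most $1/2$. Subtract $D/2$ from both sides of \eqref{e:sum}, use $q\lambda=\theta/(\nu B)$, and take $\E_k$.
\end{proof}

\section{Theorem \ref{th:main} and Corollaries \ref{cor:main}, \ref{cor:convex}}\label{ap:cor}
Put $T=B/\tau$. The tuning \eqref{tuning} gives
\begin{equation}\label{e:T}
\theta=\frac{8B^2}{\mu T^2},\qquad\frac1{\lambda\mu}=\frac\nu8\max\Bigl\{T,\frac{T^2}{2M}\Bigr\},\qquad q>\tau\iff T>2M.
\end{equation}
Thus $\lambda$ decreases in $T$, and $T\ge16\psi(Q)/\nu$ implies $\lambda\mu Q\le1$ for any $Q\ge0$. We also use $\sqrt a\,\psi(t)\le\psi(at)\le a\psi(t)$ for $a\ge1$.

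\begin{proof}[Proof of Theorem \ref{th:main}]
For small $c$, the restriction on $\theta$ gives $\theta\delta\le\nu$ and $T\ge16\psi(Q)/\nu$ with $Q=2\kappa+\omega^2/(\nu\mu)^2$. Hence \eqref{cond} holds. Apply Lemma \ref{lem:main} and note that $\tau/8\ge\sqrt{\mu\theta}/23$ and
\[
\tau F(x_*)\le\frac{\tau\lambda}2(\sm^2+\sn^2)=\frac\theta{2\nu B}\cdot\frac\tau q(\sm^2+\sn^2).
\]
Finally, $1-q-2\tau/3\ge1/3$, so $F(x^k)\le3\Phi_k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
By \eqref{e:table}, $\E[\lambda\mathcal E_0]\le\frac92\lambda\E S(x^0)\le9\E F(x^0)$. Also $\frac\mu4\|x^0-x_*\|^2\le\frac12F(x^0)$. Therefore $\E\Phi_0\le12\E F(x^0)$. Take $N=\lceil40/\tau\rceil$ and unroll the recursion, whose contraction factor is $1-\tau/8$. Since $36e^{-5}<1/4$,
\begin{equation}\label{e:stage}
\E F(x^N)\le\frac14\E F(x^0)+C\left(\lambda\sm^2+\frac{\sn^2}{\mu T}\right).
\end{equation}
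Let $\eps_j=3\kappa\Delta\,2^{-j}$ and $J=\lceil\log_2(\eps_0/\eps)\rceil$. Stage $j=1,\dots,J$ starts at the output of the previous stage and uses
\[
T_j=C\left[B\sqrt\kappa+\psi\Bigl(\kappa+\frac{\omega^2}{\mu^2}\Bigr)+\psi\Bigl(\frac{\sm^2}{\mu\eps_j}\Bigr)+\frac{\sn^2}{\mu\eps_j}\right].
\]
Denote its penalty parameter by $\lambda_j$ and its penalized gap by $F_j$. For large $C$, Theorem \ref{th:main} applies, and both the last term of \eqref{e:stage} and $\lambda_j(\sm^2+\sn^2)$ are at most $\eps_j/2$. As $T_j$ is non-decreasing, $F_{j+1}\le F_j$ pointwise. At the initial point, $\lambda_1\delta\le1/2$ gives
\[
\E F_1(x^0)\le\Delta+\lambda_1\delta^2\E\|x^0-x_*\|^2+\lambda_1(\sm^2+\sn^2)\le\Delta+\kappa\Delta+\frac{\eps_1}2\le\eps_0.
\]
By induction, the output of stage $j$ has $\E F_j\le\eps_j$. This proves the accuracy claim.

An iteration costs at most $4B$ communications apart from the table. If the table is on, refreshing costs at most $2Mq=B$ per iteration on average, and initialization costs at most $2M<T_j$. Filling the table takes $\cO(M/B)$ rounds of size $B$. So stage $j$ takes $\cO(T_j)$ communications and $\cO(T_j/B)$ rounds in expectation. The last two terms of $T_j$ grow geometrically and $J=\cO(\Lambda)$. Summing over $j$ gives \eqref{new}.
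\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
Add $\frac\mu2\|x-x^0\|^2$ with $\mu=c\eps/R^2$ to every loss. The maps $u_m$ do not change, and the optimal value rises by an amount in $[0,\mu R^2/2]$. Let $F$ refer to the new problem, and let $\bar x$ be the \emph{original} minimizer. Choose $T$ as above with $\eps$ in place of $\eps_j$. Then
\[
F(\bar x)\le\frac{\mu R^2}2+\frac\lambda2(\sm^2+\sn^2),\qquad\E\Phi_0\le12F(x^0)+\frac{\mu R^2}4\le C(\Delta+\delta R^2).
\]
The original gap is at most $F+\mu R^2/2$. By Lemma \ref{lem:main}, its expectation at $x^N$ is at most
\[
Ce^{-\tau N/8}(\Delta+\delta R^2)+C\left(\mu R^2+\lambda\sm^2+\frac{\sn^2}{\mu T}\right).
\]
The second term is at most $\eps/2$ for small $c$ and a large constant in $T$. The first is at most $\eps/2$ for $N=\cO(\tau^{-1}\log(2(\Delta+\delta R^2)/\eps))$. The expected cost is $\cO(T+BN)$.
\end{proof}

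\section{Theorem \ref{th:local}}\label{ap:local}
Fix a smooth radial function $\chi\colon\R\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. It can be chosen with $\|\nabla\chi\|,\|\nabla^2\chi\|\le C$ in every dimension.

\begin{proof}
First apply Corollary \ref{cor:main} with $\omega=\delta$ and target $\Delta_1$. Then run its restart scheme with initial gap $\Delta_1$ and target $\eps$, tuned for the constants $(2\delta,\sqrt{\mu\delta})$ in place of $(\delta,\omega)$. The cost is as claimed. To analyze the second part, we compare it with a run on a modified problem.

Let $p_m=r_m-r_1$, and let $P_m$ be its second-order Taylor polynomial at $x_*$. Define
\[
\tilde p_m(x)=P_m(x)+\chi\Bigl(\frac{x-x_*}{R_*}\Bigr)\bigl(p_m(x)-P_m(x)\bigr),\qquad\tilde r_m=r+\tilde p_m-\frac1M\sum_{i=1}^M\tilde p_i.
\]
For $\|x-x_*\|\le R_*$, the derivative of order $i\in\{0,1,2\}$ of $p_m-P_m$ has norm at most $c\sqrt{\mu\delta}R_*^{2-i}$. For small $c$, the product rule gives $\|\nabla^2\tilde p_m-\nabla^2P_m\|\le\sqrt{\mu\delta}$ everywhere. The functions $\tilde r_m$ have mean $r$, and $\tilde r_m-\tilde r_1=\tilde p_m$. So the modified problem does have the constants $(2\delta,\sqrt{\mu\delta})$. Moreover, $\tilde r_m=r_m$ on the open ball $\mathcal B$ of radius $R_*/2$ around $x_*$, so $\sm$ is unchanged.

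Run the second part on both problems with the same start, noise laws and randomness. Let $\mathcal A$ be the event that, in the modified run, all points $x^k$, $x_g^k$ and all displaced points lie in $\mathcal B$. On $\mathcal A$ the runs coincide by induction: the replies agree, and the two strongly convex subproblems share a stationary point. Corollary \ref{cor:main} for the modified problem gives $\E[(r(\hat x)-r(x_*))\mathbf 1_{\mathcal A}]\le\eps$.

It remains to bound $\mathbb P(\mathcal A^c)$. Consider stage $j$ of the modified run, where now $\eps_j=6\kappa\Delta_12^{-j}$. We have $\E\Phi_0\le24\eps_j$. The additive term $\alpha=\tau F(x_*)+C\theta\sn^2/B$ of Lemma \ref{lem:main} satisfies $N\alpha\le C\eps_j$. Hence $\sum_k\E D_k\le C\eps_j$, and $\Phi_k+(N-k)\alpha$ is a non-negative supermartingale. The maximal inequality gives
\[
\mathbb P\Bigl(\max_{k\le N}\Phi_k\ge\frac{\mu R_*^2}{96}\Bigr)\le\frac{C\eps_j}{\mu R_*^2}.
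\]
Since $\Phi_k\ge\frac\mu6\|v-x_*\|^2$ for $v\in\{x^k,w^k,z^k\}$, off this event these points and $x_g^k$ are within $R_*/4$ of $x_*$.

A probe of a uniform client at $v$ has mean squared displacement at most $\lambda^2S(v)$. For $v\in\{x_g^k,x^{k+1}\}$, the conditions \eqref{cond} give
\[
\lambda S(v)\le4F(x^{k+1})+C\delta\|x^{k+1}-x_g^k\|^2\le CD_k/\tau.
\]
An iteration makes at most $3B$ probes on average, and $B\lambda\le C\tau/\mu$. So it contributes at most $C\E D_k/\mu$ to the expected sum of squared displacements. The initial table, if used, contributes at most $M\lambda^2\E S(x^0)\le C\eps_j/\mu$, because $M\lambda\le T\lambda\le C/\mu$. By Markov's inequality, some displacement in the stage reaches $R_*/4$ with probability at most $C\eps_j/(\mu R_*^2)$. Summing over the stages, $\mathbb P(\mathcal A^c)\le C\kappa\Delta_1/(\mu R_*^2)\le\beta$.
\end{proof}

\section{Theorem \ref{th:vr}}\label{ap:vr}
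\begin{proof}
Take $\lambda=0$ and $B=1$, so that $\Est$ is unbiased for $\nabla r-\nabla r_1$. For $T\ge C(M+M^{3/4}\sqrt\kappa)$, put $\tau=M/T$ and $\theta=8\tau^2/(\mu M)$. Then $\tau\le1/2$ and $\theta\delta\sqrt M\le\nu$, where $\nu$ is a sufficiently small absolute constant.

An outer step maps $(x,z)$ to $(x^+,z^+)$ as follows. Set $v_0=w=\tau z+(1-\tau)x$ and fill the table at $w$. Draw $I$ with $\mathbb P(I=i)=\frac1M(1-\frac1M)^i$, $i\ge0$. For $i=0,\dots,I$, execute Lines \ref{l:s}--\ref{l:t} with center $v_i$ and accuracy \eqref{crit}. Call the results $s_i,y_i,t_i$, and set $v_{i+1}=v_i-\theta t_i$. Finally, put
\[
x^+=y_I,\qquad t=\frac{w-v_{I+1}}{M\theta},\qquad z^+=z+\tau(x^+-z)-\frac{2\tau}\mu t.
\]
This costs $\cO(M)$ expected communications. Condition on $(x,z)$, and regard the inner sequence as infinite and independent of $I$. For a fixed point $a$,
\[
2\theta\langle t_i,y_i-a\rangle=\|v_i-a\|^2-\|v_{i+1}-a\|^2+\|y_i-v_{i+1}\|^2-\|y_i-v_i\|^2.
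\]
Here $y_i-v_{i+1}=\theta(\nabla A^i(y_i)+\Est(y_i)-s_i)$. Let $\mathcal E=\frac1M\sum_m\|h_m-u_m(w)\|^2$, so $\E\mathcal E\le4\sn^2$. Given $v_i$ and the table, \eqref{crit} and \eqref{e:var} bound the second moment of $y_i-v_{i+1}$ by
\[
C\nu^2\E\|y_i-v_i\|^2+C\theta^2\bigl(\delta^2\|v_i-w\|^2+\mathcal E+\sn^2\bigr).
\]
For small $\nu$ the first term is absorbed. Since $t_i$ is unbiased for $\nabla r(y_i)$, strong convexity gives
\begin{align}
\E\Bigl[r(y_i)-r(a)+\frac\mu2\|y_i-a\|^2\Bigr]\le{}&\frac1{2\theta}\E\bigl[\|v_i-a\|^2-\|v_{i+1}-a\|^2\bigr]\notag\\
&+C\theta\bigl(\delta^2\E\|v_i-w\|^2+\sn^2\bigr).\label{e:inner}
\end{align}
With $a=x_*$, this shows that $\E\|v_i-x_*\|^2$ grows at most like $(1+\frac1{2M})^i$. All expectations below are therefore finite. The geometric law gives
\[
\E\|v_I-a\|^2=\frac1M\|w-a\|^2+\Bigl(1-\frac1M\Bigr)\E\|v_{I+1}-a\|^2.
\]
At $i=I$, the first term on the right of \eqref{e:inner} thus equals $\E[\langle t,w-a\rangle-\frac{M\theta}2\|t\|^2]$. The choice $a=w$ gives $\E\|v_I-w\|^2\le M^2\theta^2\E\|t\|^2$. Since $CM\theta^2\delta^2\le1/4$,
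\[
\E\Bigl[r(x^+)-r(a)+\frac\mu2\|x^+-a\|^2\Bigr]\le\E\Bigl[\langle t,w-a\rangle-\frac{M\theta}4\|t\|^2\Bigr]+C\theta\sn^2.
\]
Combine $a=x_*$ and $a=x$ with weights $\tau$ and $1-\tau$. Add \eqref{e:z} with $y=x^+$ and $\bar x=x_*$, noting that $2\tau^2/\mu=M\theta/4$. For $\Psi=r(x)-r(x_*)+\frac\mu4\|z-x_*\|^2$ we obtain
\[
\E\Psi^+\le(1-\tau)\Psi+C\theta\sn^2.
\]
So $\lceil2/\tau\rceil$ outer steps cost $\cO(T)$ and replace $\E\Psi$ by at most $\frac14\E\Psi+C\sn^2/(\mu T)$. Start from $x=z=x^0$, where $\Psi\le2\Delta$. Use stages with $\eps_j=2^{1-j}\Delta$ and $T_j=C(M+M^{3/4}\sqrt\kappa+\sn^2/(\mu\eps_j))$. Then $\E\Psi\le\eps_j$ after stage $j$, and summing the $T_j$ finishes the proof.
\end{proof}

\section{Theorem \ref{th:lower}}\label{ap:lower}
It is enough to prove each term separately. We take $x^0=0$ and $r_1=0$, draw the problem at random, and bound the average error. We may therefore fix the method's own randomness. Replies are exact except in the second construction.

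\emph{The term $\kappa\log(\Delta/\eps)$.} We use rare informative losses, as in lower bounds under interpolation \cite{ws,nov}. Let $d=1$, $R^2=2\Delta/\mu$, and let $s$ be a uniform sign. A uniformly random set of $k=\lceil M/\kappa\rceil$ clients holds $\frac{\mu M}{2k}(x-sR)^2$; all other losses are zero. Then $r=\frac\mu2(x-sR)^2$, Assumption \ref{a2} holds, and the oscillation and the heterogeneity at $x_*$ vanish.

If $K\le M/4$, the method misses the set with probability at least $(1-\frac k{M-K})^K\ge e^{-CKk/M}$. Its output is then independent of $s$ and has mean error at least $\Delta$. Hence $K\ge c(M/k)\log(\Delta/\eps)$ or $K>M/4$. In either case, $K\ge c\min\{M,\kappa\log(\Delta/\eps)\}$.

\emph{The noise term.} This is the standard two-point argument. Let every client $m\ge2$ hold $\frac M{M-1}\cdot\frac\mu2(x-sR)^2$ with $\mu R^2=16\eps$, and let the noise be Gaussian with variance $\sn^2>0$. The Kullback--Leibler divergence between the transcripts for $s=\pm1$ is at most $8K\mu^2R^2/\sn^2$. If $K\le\sn^2/(256\mu\eps)$, Pinsker's inequality bounds their total variation distance by $1/2$. The output then has the wrong sign with probability at least $1/4$, so its mean error is at least $\mu R^2/8=2\eps$.

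\emph{Two tools.} Let $256\le n\le M-1$, and let $f_1,\dots,f_n$ be functions on $\mathbb R^n$. Form $n$ groups of $\lfloor(M-1)/n\rfloor$ clients. Together they make up a fraction $p\ge1/4$ of the nodes. Give $f_i/p$ to group $i$ and zero to all other nodes. Then $r=\frac1n\sum_if_i$.

Next, let $s$ be uniform on $\{\pm1\}^n$, and let $v$ be chosen after adaptively inspecting at most $n/4$ coordinates of $s$. At least $3n/4$ coordinates remain independent fair signs. Each disagreement with the sign of $v_i$ adds at least $1$ to $\|v-s\|^2$. By Hoeffding's inequality,
\begin{equation}\label{e:sign}
\mathbb P\bigl(\|v-s\|\le\sqrt n/2\bigr)\le e^{-2(n/8)^2/n}=e^{-n/32}.
\end{equation}

\emph{The heterogeneity term.} Let $n=\lfloor\min\{M-1,\sm^2/(1024\mu\eps)\}\rfloor$. If $n<256$, the term is covered by the first construction. Otherwise, take $\mu R^2=32\eps$ and
\[
f_i(x)=\frac\mu2\|x\|^2-\mu R\sqrt n\,s_ix_i.
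\]
Then $x_*=Rs/\sqrt n$, the initial gap is $16\eps$, and $2\|\nabla r_m(x_*)\|^2\le32\mu^2R^2n\le\sm^2$. The losses are quadratic and $4\mu$-smooth. Each reply depends on at most one coordinate of $s$. If $K\le n/4$, then by \eqref{e:sign} the error exceeds $\mu R^2/8=4\eps$ with probability at least $1/2$. Thus $K>n/4$.

\emph{The oscillation term.} We nest copies of the last problem at decreasing scales and remove the heterogeneity near the solution. If $\omega<C\mu$, the term $\omega^2/\mu^2$ in the first claim is dominated by $\kappa$. So let $\omega\ge C\mu$ and $n=\lfloor\min\{M-1,c\omega^2/\mu^2\}\rfloor\ge256$.

Let $\gamma\le1/8$ be a small absolute constant, $R_1^2=\Delta/(6\mu)$ and $R_j=\gamma^{j-1}R_1$. Let $J$ be the largest index with $\mu R_J^2\ge32\eps$, so $J\ge c\log(\Delta/\eps)$. Draw independent uniform $s^1,\dots,s^J\in\{\pm1\}^n$. With $e_i$ the coordinate vectors and $o_0=0$, put
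\[
o_j=o_{j-1}+\frac{R_j}{\sqrt n}s^j,\qquad a_{j,i}=o_{j-1}+R_j\sqrt n\,s_i^je_i\quad(j\le J),\qquad a_{J+1,i}=o_J.
\]
Let $\mathcal B_j$ be the closed ball of radius $R_j/2$ around $o_j$, and let $\mathcal B_0=\mathbb R^n$. With $\chi$ from Appendix \ref{ap:local}, put $\chi_j(x)=\chi(2(x-o_j)/R_j)$ and
\[
f_i(x)=2\mu\left[\frac12\|x\|^2-\langle a_{1,i},x\rangle-\sum_{j=1}^J\chi_j(x)\langle a_{j+1,i}-a_{j,i},x-o_j\rangle\right].
\]

We first check the assumptions. The Hessian of the $j$-th summand vanishes outside the annulus $R_j/4\le\|x-o_j\|\le R_j/2$. These annuli are disjoint, because $\mathcal B_{j+1}$ lies within distance $3R_j/16$ of $o_j$. On its annulus, this Hessian has norm at most $C\|a_{j+1,i}-a_{j,i}\|/R_j\le C\sqrt n$. Thus $\|\nabla^2r_m\|\le C\mu\sqrt n\le\omega$, which gives Assumption \ref{a2} and Definition \ref{def:omega} with $H_m=0$.

The mean of $a_{j+1,i}-a_{j,i}$ over $i$ is $o_{j+1}-o_j$ for $j<J$ and zero for $j=J$. Its norm is at most $\gamma R_j$, so $\mu I\preceq\nabla^2r\preceq3\mu I$ for small $\gamma$. Near $o_J$ all cutoffs equal $1$, and $\nabla f_i(x)=2\mu(x-o_J)$. Hence $x_*=o_J$, and all local gradients vanish there. Since $\|x_*\|\le2R_1$, the initial gap is at most $6\mu R_1^2=\Delta$. Every point outside $\mathcal B_J$ has gap at least $\mu R_J^2/8\ge4\eps$.

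We now count queries. Treat the output as query number $K+1$, and repeat it forever. Let $N_j$ be the index of the first query in $\mathcal B_j$, so that $1=N_0\le N_1\le\dots\le N_J\le\infty$. Call level $j$ \emph{short} if $N_j<\infty$ and $N_j-N_{j-1}\le n/4$.

Fix $j$, condition on $s^1,\dots,s^{j-1}$, and delete the summands $j,\dots,J$ from every $f_i$. This changes nothing outside $\mathcal B_j$. So the run on the truncated problem has the same query points as the true run up to and including $N_j$. In the truncated problem, replies outside $\mathcal B_{j-1}$ do not depend on $s^j$, and any other reply depends on at most one coordinate of $s^j$. Apply \eqref{e:sign} to the queries $N_{j-1},\dots,N_{j-1}+\lfloor n/4\rfloor$ of the truncated run:
\[
\mathbb P(\text{level $j$ is short})\le(n/4+1)e^{-n/32}\le1/4.
\]
By Markov's inequality, with probability at least $1/2$ fewer than $J/2$ levels are short, and then $N_J>1+Jn/8$. If $K\le Jn/8$, the output lies outside $\mathcal B_J$ on this event, so the mean error is at least $2\eps$. Therefore
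\[
K>\frac{Jn}8\ge c\min\Bigl\{M,\frac{\omega^2}{\mu^2}\Bigr\}\log\frac\Delta\eps.
\]
This proves the second claim and, together with the other three constructions, the first. \qed

\end{document}
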